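# Exact Aggregates Under Link Failures in Nearly Diameter Time: A Distributed Deterministic Algorithm and Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spanning tree aggregates data in time proportional to the network diameter, but it must be repaired when links fail. Gossip algorithms need no repair, but their running time is governed by the algebraic connectivity and can be exponentially larger. We show that the speed of a tree can be kept under link failures, up to logarithmic factors. Consider a synchronous network of $n$ reliable nodes with $O(\log n)$-bit identifiers, inputs and broadcast messages. An adversary destroys any number of links, each in both directions at once, and the surviving graph has diameter $D$. We give a deterministic algorithm with which every node outputs the exact sum, count, average, maximum and minimum within $O(D\log^2 n)$ rounds, knowing neither $n$ nor $D$. The best previous bound in terms of $D$ that we know of is $O(D^3\log^2 n)$, and $D$ rounds are necessary even without failures. Links may also appear, provided that every window of $\Theta(D\log n)$ rounds has a surviving graph of diameter at most $D$. Windows of $D-2$ rounds do not suffice. The analysis rests on a potential function that no link failure can increase.

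**Index Terms**

Aggregate, Distributed algorithms, Fault tolerance, Dynamic networks, Average consensus, Termination detection, Sensor networks.

## I. INTRODUCTION

There are two standard ways to compute an aggregate in a sensor network. The first sends partial sums up a tree. It is fast and exact, but fragile. Suppose a source is joined to the sink through $n-2$ parallel relays. Whenever the partial sum reaches a relay, an adversary cuts that relay's link to the sink. This can be done $n-3$ times, although the diameter never exceeds 3.

The second way is repeated local averaging. The Distributed Random Grouping (DRG) algorithm of Chen, Pandurangan and Xu [1] is of this kind. Their analysis gives a strong form of robustness: however many links fail, the running time is bounded in terms of the graph $\acute G$ of links that *survive* [1, Lemma 9]. The bound, however, is inversely proportional to the algebraic connectivity $a(\acute G)$. On a binary tree it is linear in $n$, while the diameter is logarithmic. The nodes also have no guarantee that tells them when to stop, a question that [1] leaves for future work.

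This paper asks whether the algebraic connectivity in that guarantee can be replaced by the diameter. In other words, can an algorithm do as well as a tree chosen by someone who knows in advance which links will survive?

We show that it can, up to a factor $O(\log^2 n)$. As in [1], we assume synchronous rounds and links that fail between rounds in both directions. We also assume that nodes do not fail. Our algorithm, *Hardening Flow (HF)*, is deterministic, so the failures may be chosen with full knowledge of its state. It certifies its own answer: as long as the network is connected in each round, no node outputs a wrong value.

We also treat two variants. If nodes have no identifiers, but can tell their links apart and know bounds on the size and the diameter, the exact average costs one more logarithmic factor. HF can also be run over the random groups of DRG, which puts the diameter in place of the spectral term in the link-failure bound of [1].

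## II. RELATED WORK AND COMPARISON

The running times of DRG [1] and of gossip algorithms [2], [3] depend on a spectral gap. Momentum replaces the gap by its square root [4], and gives time linear in $n$ on every fixed graph [5]. Metelev et al. [6] showed that this acceleration survives link failures if failed links are never used again. Recent work extends it to other slowly varying networks [7]. These bounds can be polynomial in $n$ when the diameter is logarithmic.

Duplicate-insensitive sketches [8], [9] spread as fast as a flood and tolerate failures. They are approximate, and relative error $\varepsilon$ requires a sketch whose size is of order $\varepsilon^{-2}$.

Kuhn, Lynch and Oshman [10] count exactly in $O(n+n^2/\tau)$ rounds when every $\tau$ consecutive graphs share a connected spanning subgraph. The work closest to ours is by Jahja and Yu [11], who introduced the diameter $D$ of these shared subgraphs as a parameter. Their deterministic algorithm counts in $O(D^3\log^2 n)$ rounds when $\tau$ is at least a constant times $D^2\log^2 n$. They obtain $O(D^3\,\mathrm{polylog}\,n)$ rounds for the sum and other aggregates. We use the same parameters and make both the time and the window linear in $D$. Hou et al. [12] study constant $\tau$, where no bound polynomial in $D$ and $\log n$ is possible (Proposition 8).

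Several ingredients of HF come from earlier work.

- Routing by differences of local heights goes back to backpressure and local balancing [13], [14].
- Our height update is Nesterov's step [15] with momentum one. The observation that discarding a link lowers the energy of such a method is from [6].
- Letting a node's inertia follow the flow through it is suggested by Sherman's area-convex regularizer [16] and its use in optimal transport [17]. Coordinate scalings that only grow are familiar from [18].
- Separating planned from actual transfers follows the idea of shadow queues [19].
- Our termination test is a form of credit distribution and recovery [20]. A check of this kind is also used in [11].

The new ingredients are a rule by which links yield and harden, and a potential function that bounds the sum over all nodes of their *peak* backlogs. The proofs below do not rely on any cited result.

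## III. OVERVIEW

The network has a fixed set $\mathcal V$ of $n\ge2$ nodes, which start together. In round $t$ each node broadcasts one message, which is received by its neighbors in an undirected graph $G_t$. A node does not know these neighbors in advance. Node $u$ has a distinct positive integer identifier $\mathrm{id}_u$ and a nonnegative integer input $v_u$. Both are at most $n^c$ for a constant $c$. Signed inputs can be split into their positive and negative parts.

The network is *$(\tau,D)$-stable* if, for every $\tau$ consecutive rounds, the links present in all of them form a connected spanning graph of diameter at most $D$. We may assume $D<n$. The failure model of [1] is the special case in which links only disappear. Such a network is $(\tau,D)$-stable for every $\tau$, with $D$ the diameter of $\acute G$. The running time is the number of rounds until every node has made an irrevocable output.

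The main task is to move indivisible units from all nodes to a root. Each node has a *height*, and the root has height zero. Each link acts as a spring with some slack, and its tension is the flow that it is asked to carry. A node's backlog acts as momentum, so a node that cannot dispose of its load rises and stretches its links. Two rules govern the process:

- An overstretched link gains one unit of slack and doubles its stiffness.
- A node that moves too fast becomes permanently heavier.

Both rules release energy, and the released energy pays for the added inertia. Since stiffness doubles with each unit of slack, no link stretches beyond $O(\log n)$. The surviving links therefore hold every height within $O(D\log n)$ of the root. This bounds the energy that enters the system, hence the total inertia, hence the total backlog. It follows that $O(D\log n)$ rounds deliver about half of the units.

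Section IV describes the algorithms and Section V analyzes them. Section VI discusses the assumptions, and Section VII concludes.

## IV. ALGORITHMS

The basic procedure is a *phase* of $T$ rounds, shown in Fig. 1. It is run by a set $U$ of nodes called a *team*, some of whose members are *roots*. The team knows integers $N\ge\max(|U|,4096)$ and $1\le T\le N$. Put

$$L=\lceil\log_2N\rceil,\qquad Q=20N.$$

We write $[z]$ for $z$ rounded toward zero to a multiple of $1/Q$, and $z_+$ for $\max(z,0)$.

Each non-root member $u$ has a *store* of $a_u\ge0$ units. At the start of a phase it fixes a *workload* $w_u$ and a *rate* $b_u$. There are two kinds of phase.

- In a *collecting* phase, $w_u=a_u$ and $b_u=\lfloor w_u/T\rfloor$. The aim is to empty the stores.
- In a *spreading* phase, $w_u=(2N^6-a_u)_+$ and $b_u=-\lfloor w_u/T\rfloor$. The aim is to fill them.

A link is *live* in a round if it joins two team members and has been present in every round of the current phase so far. Each live link $e$ has a *level* $k_e$ and a *stiffness* $s_e=Q2^{k_e}$.

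---

**Alg: One phase of HF, at a non-root node $u$**

**0.** Set the height $x_u$, the backlog $p_u$, the queue $y_u$ and all levels to 0. Set the inertia $M_u=4|b_u|+12QN$. Repeat steps 1–4 for $T$ rounds.

**1.** Call $u$ *solvent* in this round if $y_u\ge M_u/4$. Broadcast this bit, the height $x_u$, and the predicted height $z_u=x_u+[p_u/M_u]$.

**2.1** For each live link $e=\{u,v\}$ with $|x_u-x_v|>k_e+1$, increase $k_e$ by one. Let $\sigma_u$ be the resulting total increase of stiffness on the links at $u$.

**2.2** For each live link $e=\{u,v\}$, compute the planned flow
$$f_{uv}=s_e\,\mathrm{sgn}(z_u-z_v)\,\big(|z_u-z_v|-k_e\big)_+ .$$

**3.1** Set $p_u\leftarrow p_u+b_u-\sum_vf_{uv}$, and then $x_u\leftarrow x_u+[p_u/M_u]$.

**3.2** Set $M_u\leftarrow\max(M_u+12\sigma_u,\ 4|p_u|)$.

**4.1** If $u$ is solvent, remove $f_{uv}$ units from the queue for each $v$ with $f_{uv}>0$. In any case, add $f_{vu}$ units for each solvent $v$ with $f_{vu}>0$.

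**4.2** If $b_u>0$, move $b_u$ units from the store to the queue. If $b_u<0$ and $u$ is solvent, move $|b_u|$ units from the queue to the store.

**5.** After the last round, empty the queue into the store.

---

Fig. 1. One phase. Messages also identify the sender and its team.

A root broadcasts $x=z=0$, performs step 2, and records the net number of units that it sends or receives in step 4.1. It is never solvent in a collecting phase. It is always solvent in a spreading phase, where it has unlimited credit.

The two ends of a link see the same two messages. They therefore agree on whether it is live, on its level, and on the integer $f_{uv}=-f_{vu}$. So units are conserved exactly.

The procedures *Collect* and *Spread* consist of $10L$ consecutive phases of the corresponding kind.

The full algorithm runs in *epochs* with budgets $B=1,2,4,\dots$, as shown in Fig. 2. Stage 3 takes one round. Every other stage is padded to exactly $B$ rounds, so all nodes remain in step. The *key* of $u$ is the pair $(\max(\mathrm{id}_u,v_u),\mathrm{id}_u)$, and keys are ordered lexicographically.

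---

**Alg: One epoch of HF, with budget $B$**

**1.** Flood the largest key, the largest input and the smallest input. The triple that a node then holds is its *label*. Nodes with equal labels form a team. A node is a root if the key in its label is its own. The team sets $N$ to the maximum of $B$, 4096 and the first entry of that key, and sets $T=\lfloor B/(10L)\rfloor$. If $T=0$, its calls below do nothing.

**2.** Run Spread from empty stores. Let $F_u$ be the final store of $u$, and let $I$ be the net number of units sent by the root. A node is *funded* if it is a root or if $F_u\ge N^6$.

**3.** Broadcast the label and the funded bit. A node is *content* if it and all its neighbors in this round are funded and have the same label.

**4.** Run Collect, starting with store $N^4v_u$ at each content non-root node and 0 elsewhere. Let $A_1$ be the number of units that the root receives.

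**5.** Run Collect, starting with store $F_u-N^4v_u$ at each content non-root node and 0 elsewhere. Let $A_2$ be the number of units that the root receives. The root *accepts* if it is content and $A_1+A_2>I-N^4$.

---

Fig. 2. One epoch.

All identifiers and inputs in a team are at most $N$. Hence $|U|\le N$, and the stores in stage 5 are nonnegative. A team in Fig. 2 has at most one root.

An accepting root outputs the sum $v_r+\lceil A_1/N^4\rceil$, where $v_r$ is its own input. It also outputs the maximum and minimum in its label. It appends these results to all its later messages. Any node that hears them outputs them and does the same. A second copy of the algorithm runs in parallel with all inputs equal to 1. It gives the count, and therefore the average.

## V. ANALYSIS

Within a phase, sums over $u$ range over the non-root members of the team. We write

$$A=\sum_uw_u,\qquad \beta=\sum_u|b_u|\le A/T,$$

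and we let $\mathcal M$ be the value of $\sum_uM_u$ at the end of the phase. No inertia ever decreases during a phase.

***Definition 1:*** The *potential* of a team is

$$\phi=\sum_u\Big(\frac{p_u^2}{2M_u}+\frac{M_u}{48}\Big)+V(\mathbf x),$$

where roots have height 0 and

$$V(\mathbf x)=\sum_{e=\{u,v\}\text{ live}}\frac{s_e}{2}\big(|x_u-x_v|-k_e\big)_+^2-\sum_ub_ux_u .$$

Between rounds, "live" refers to the round just completed. Before the first round it refers to the first round.

Our main result is the following.

***Theorem 2:*** In the model of Section III, HF has the following properties, without knowledge of $n$, $c$, $D$ or $\tau$.

1. If every $G_t$ is connected, every output is correct.
2. There is a constant $C$, depending only on $c$, such that if the network is $(\tau,D)$-stable with $\tau\ge CD\log n$, then every node outputs the sum, count, average, maximum and minimum within $O(D\log^2n)$ rounds. All messages sent until then have $O(\log n)$ bits.

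In the second case the total number of transmissions up to the last output is $O(nD\log^2n)$. Table I compares the time bounds on some bounded-degree networks.

TABLE I

TIME BOUNDS UNDER PERMANENT LINK FAILURES, OMITTING LOGARITHMIC FACTORS

| Surviving graph | DRG [1] | Accelerated [6] | Jahja–Yu [11] | HF |
|---|---|---|---|---|
| Linear array | $n^2$ | $n$ | $n^3$ | $n$ |
| Square grid | $n$ | $n^{1/2}$ | $n^{3/2}$ | $n^{1/2}$ |
| Complete binary tree | $n$ | $n^{1/2}$ | $1$ | $1$ |
| Two equal expanders joined by a path of length $n^{1/3}$ | $n^{4/3}$ | $n^{2/3}$ | $n$ | $n^{1/3}$ |

### A. Proof of Theorem 2

We first bound the total inertia, and then show that inertia bounds the undelivered work. Lemmas 3–5 hold for every sequence of graphs, connected or not.

***Lemma 3:*** Before and after every round, for every non-root $u$ and every live link $e=\{u,v\}$,

$$|p_u|\le \frac{M_u}{4},\qquad M_u\ge4|b_u|+12\sum_{e'\ni u\text{ live}}s_{e'},\qquad |x_u-x_v|\le k_e+2. \tag{1}$$

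In every round, with $M_u$ taken before step 3.2,

$$|b_u|+\sum_v|f_{uv}|\le M_u/4. \tag{2}$$

No queue or store of a non-root node is ever negative.

*Proof:* Initially (1) holds, because a node has at most $N$ live links, each of stiffness $Q$. Suppose it holds at the start of a round. Losing links preserves it.

After step 2.1 we have $|x_u-x_v|\le k_e+1$, and each stiffness has at most doubled. Since $|z_u-x_u|\le1/4$ at every node, $|z_u-z_v|-k_e\le3/2$. So $|f_{uv}|$ is at most three times the old stiffness of $e$, and (2) follows from the second inequality of (1).

The new backlog thus has absolute value at most $M_u/2$, and each height moves by at most $1/2$. This gives the third inequality of (1) at the end of the round. Step 3.2 restores the other two.

Only a solvent node removes units from its queue, and by (2) it has enough. A store is drawn on only in a collecting phase, by $Tb_u\le a_u$ units in all. ∎

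***Lemma 4:*** With $\mathbf x$ the heights at the end of the phase,

$$\mathcal M\le480N^3+8\beta+96\,\beta\max_u|x_u|. \tag{3}$$

*Proof:* We show that one round increases $\phi$ by at most $3\mathcal M/Q^2$. The round changes $\phi$ in four ways.

*(i) Failures.* A link that ceases to be live removes a nonnegative term from $\phi$.

*(ii) Step 2.1.* Suppose a link of stiffness $s$ gains a level. By (1), its stretch $w=|x_u-x_v|-k_e$ before the change lies in $(1,2]$. Its term in $V$ falls by

$$\frac s2w^2-s(w-1)^2=s\Big(1-\frac{(2-w)^2}{2}\Big)\ge\frac s2 .$$

Its stiffness grows by $s$, which is counted in at most two of the $\sigma_u$. So this step lowers $\phi$ by at least $\frac14\sum_u\sigma_u$.

*(iii) Step 3.1.* Here the links, levels and inertias are fixed. Write $\langle\mathbf h,\mathbf h'\rangle=\sum_uM_uh_uh'_u$, and let $\|\cdot\|$ be the associated norm. Let $\boldsymbol\nu$ and $\boldsymbol\nu'$ be the vectors $(p_u/M_u)$ before and after the step, and put $\boldsymbol\delta=\boldsymbol\nu'-\boldsymbol\nu$. The predicted and new heights are

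$$\mathbf z=\mathbf x+\boldsymbol\nu+\boldsymbol\xi,\qquad \mathbf x'=\mathbf x+\boldsymbol\nu'+\boldsymbol\xi',$$

where the rounding errors $\boldsymbol\xi,\boldsymbol\xi'$ have entries of absolute value at most $1/Q$.

The function $V$ is convex and differentiable, and

$$\frac{\partial V}{\partial x_u}(\mathbf z)=\sum_vf_{uv}-b_u=-M_u\delta_u .$$

Convexity gives

$$V(\mathbf z)\le V(\mathbf x)-\langle\boldsymbol\delta,\mathbf z-\mathbf x\rangle. \tag{4}$$

The term of link $e$, as a function of $x_u-x_v$, has an $s_e$-Lipschitz derivative. By (1), the stiffnesses at $u$ after step 2.1 sum to at most $M_u/6$. So every vector $\mathbf h$ that vanishes at the roots satisfies

$$\frac12\sum_es_e(h_u-h_v)^2\le\sum_uh_u^2\sum_{e\ni u}s_e\le\frac16\|\mathbf h\|^2 .$$

Taking $\mathbf h=\mathbf x'-\mathbf z=\boldsymbol\delta+\boldsymbol\xi'-\boldsymbol\xi$, we get

$$V(\mathbf x')\le V(\mathbf z)-\langle\boldsymbol\delta,\mathbf x'-\mathbf z\rangle+\frac16\|\boldsymbol\delta+\boldsymbol\xi'-\boldsymbol\xi\|^2. \tag{5}$$

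The term $\sum_up_u^2/(2M_u)$ changes by

$$\frac12\|\boldsymbol\nu'\|^2-\frac12\|\boldsymbol\nu\|^2=\langle\boldsymbol\delta,\boldsymbol\nu'\rangle-\frac12\|\boldsymbol\delta\|^2. \tag{6}$$

Adding (4)–(6), the change of $\phi$ is at most

$$
\begin{aligned}
-\langle\boldsymbol\delta,\boldsymbol\xi'\rangle-\frac12\|\boldsymbol\delta\|^2+\frac16\|\boldsymbol\delta+\boldsymbol\xi'-\boldsymbol\xi\|^2
&\le-\langle\boldsymbol\delta,\boldsymbol\xi'\rangle-\frac16\|\boldsymbol\delta\|^2+\frac13\|\boldsymbol\xi'-\boldsymbol\xi\|^2\\
&\le\frac32\|\boldsymbol\xi'\|^2+\frac13\|\boldsymbol\xi'-\boldsymbol\xi\|^2\ \le\ \frac{3\mathcal M}{Q^2}.
\end{aligned}
$$

*(iv) Step 3.2.* Adding $12\sigma_u$ to $M_u$ raises $\phi$ by at most $\sigma_u/4$, which is paid for by (ii). Suppose the inertia is then raised further, from $M$ to $M'=4|p_u|$. The term $p_u^2/(2M_u)$ falls by

$$\frac{p_u^2\,(M'-M)}{2MM'}\ge\frac{M'-M}{32},$$

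while the term $M_u/48$ rises by only $(M'-M)/48$.

This proves the claim about one round. Since $3T/Q^2\le1/96$, the whole phase raises $\phi$ by at most $\mathcal M/96$. The initial potential is at most $(4\beta+240N^3)/48$. The final potential is at least $\mathcal M/48-\beta\max_u|x_u|$. Rearranging gives (3). ∎

The backlog $p_u$ records planned flows and may be negative. The next lemma shows that the actual units follow the plan closely enough.

***Lemma 5:*** After the last round, and before step 5, $y_u\le M_u$ for every non-root $u$. The total workload $A'$ left for a next phase of the same kind satisfies

$$A'\le\min(A,\ NT+2\mathcal M).$$

*Proof:* In this proof $M_u$ denotes the final inertia. Node $u$ is not solvent in the first round. Consider the last round in which it is not solvent. By (2), it ends that round with $y_u\le M_u/2$.

In each later round, $u$ carries out all its planned outgoing transfers and step 4.2, and it receives at most its planned incoming transfers. So the change of $y_u$ is at most the change of $p_u$. By (1), the total change of $p_u$ over these rounds is at most $M_u/2$. Hence $y_u\le M_u$.

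In a collecting phase the roots send nothing, so $A'\le A$. The new store of $u$ is $a_u-Tb_u+y_u\le T+M_u$, which gives the other bound.

In a spreading phase no store decreases, so again $A'\le A$. Let $F$ be the total planned net flow out of the roots. Summing step 3.1 over nodes and rounds gives $\sum_up_u=F-T\beta$. The roots are always solvent, so their actual net outflow is at least $F$. Let $c_u\le T|b_u|$ be the total that $u$ moves to its store in step 4.2. Conservation gives $\sum_u(c_u+y_u)\ge F$, and so

$$\sum_u\big(T|b_u|-c_u\big)\le\sum_u(y_u-p_u)\le2\mathcal M .$$

The new workload of $u$ is at most $w_u-c_u\le T+T|b_u|-c_u$. Summing over $u$ finishes the proof. ∎

***Proposition 6:*** In every phase, $\mathcal M\le56A+480N^3$. Moreover, suppose that Collect or Spread starts with total workload at most $N^{10}$ and that $T\ge4800DL$. Suppose also that, in each phase, every member is joined to a root by a path of at most $D$ links that stay live throughout the phase. Then the final total workload is less than $N^4/2$.

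*Proof:* Heights move by at most $1/2$ per round, so $|x_u|\le T/2$. Together with (3) and $\beta\le A/T$, this gives the first claim.

By Lemma 5, $A\le N^{10}$ in every phase, so $\mathcal M\le N^{11}$. By (1), every link that is live in the last round and has a non-root end satisfies $s_e\le\mathcal M$. Its level is therefore at most $11L$. Summing the third inequality of (1) along a path to a nearest root gives

$$|x_u|\le D(11L+2)\le12DL .$$

Now apply (3) again:

$$\mathcal M\le480N^3+1200DL\beta\le480N^3+A/4 .$$

By Lemma 5, $A'\le A/2+961N^3$. After $10L$ phases the workload is at most $1+1922N^3$. This is less than $N^4/2$ because $N\ge4096$. ∎

The next lemma makes no assumption about stability. It depends on the fact that no non-root node holds a negative number of units.

***Lemma 7:*** If the graph in stage 3 of an epoch is connected and a root $r$ accepts, then its output is correct.

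*Proof:* Units move only within a team, so $I=\sum_uF_u$ over the non-root members of the team of $r$. Let $K$ be the set of its content non-root members, and let $S=\sum_{u\in K}v_u$. By conservation and nonnegativity,

$$A_1\le N^4S,\qquad A_2\le\sum_{u\in K}F_u-N^4S. \tag{7}$$

If some funded non-root member were not content, (7) would give $A_1+A_2\le I-N^6$, and $r$ would not accept. So every funded member, including $r$, is content.

The set of funded members is thus nonempty and closed under adjacency in a connected graph. It must be all of $\mathcal V$. Hence $K=\mathcal V\setminus\{r\}$, and all nodes have the same label. The maximum and minimum in that label are then the true ones.

Finally, acceptance and (7) give

$$N^4S\ge A_1>I-N^4-A_2\ge N^4(S-1).$$

So $\lceil A_1/N^4\rceil=S$. ∎

*The proof of Theorem 2:* Part 1 follows from Lemma 7.

For part 2, regard $N$, $L$ and $T$ as functions of $B$, computed from the largest key in the network. Take the first epoch with $T\ge4800DL$. We have $L=O(\log n)$ whenever $B$ is polynomial in $n$, so this epoch has $B=O(D\log^2n)$. The preceding epoch fails the inequality and has no larger $L$. Hence $B/2<48000DL^2$, and so $T<9600DL$. Choose $C$ so that $\tau\ge9600DL$.

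Since $B\ge D$ and $\tau\ge D$, stage 1 of this epoch gives all nodes the same label. There is then one team with one root. Since $\tau\ge T$, every phase has the paths required by Proposition 6.

Spread starts with total workload at most $2N^7$, and so ends with less than $N^4/2$. All nodes are therefore funded and content.

By Lemma 5 and Proposition 6, each spreading phase adds at most $A+\mathcal M\le115N^7$ units to the stores. There are $10L\le N$ such phases, so $I\le N^9$. Proposition 6 thus applies to stages 4 and 5. Each leaves fewer than $N^4/2$ units undelivered, and the root accepts.

The result reaches every node within $D$ further rounds. The epochs up to this one take $O(B)$ rounds in all. A message consists of a constant number of identifiers, inputs, results, bits and heights. Heights are multiples of $1/Q$ of absolute value at most $N$, and $N=n^{O(1)}$ in all these epochs. So messages have $O(\log n)$ bits. ∎

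### B. Discussion of the upper bound in Theorem 2

The running time is optimal up to a factor $O(\log^2n)$, and the window length up to a factor $O(\log n)$. This follows from two elementary observations, which hold for messages of any size.

***Proposition 8:*** On every fixed graph of diameter $D$, computing the sum at all nodes takes at least $D$ rounds. For every $D\ge3$ and every $n$, there is a $(D-2,D)$-stable network on which it takes at least $n-1$ rounds.

*Proof:* A node cannot know the sum until every input has had time to influence it. This gives the first claim.

For the second, let $G_t$ be the union of the path $1,2,\dots,n$, a clique on the nodes numbered at most $t$, and a clique on the remaining nodes. By induction, after round $t$ the input of node 1 has influenced only nodes numbered at most $t+1$.

The graphs of rounds $t,\dots,t+\tau-1$ share the path, the clique on the nodes up to $t$, and the clique on the nodes from $t+\tau$ on. This shared graph has diameter at most $\tau+2$. Take $\tau=D-2$. ∎

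### C. Averaging without identifiers

A phase uses identifiers only to recognize links, and Proposition 6 allows any number of roots. This leads to an algorithm for networks in which a unique root cannot be elected.

***Theorem 9:*** Suppose the nodes have no identifiers, but each can tell its links apart by local labels that do not change. Suppose they know a bound $N$ on $n$ and on the inputs, and a number $D\le N$. There is an absolute constant $C$ such that, if the network is $(\tau,D)$-stable with $\tau\ge CD\log N$, a deterministic algorithm with $O(\log N)$-bit messages gives every node the exact average in $O(D\log^3N)$ rounds.

*Proof:* Enlarge $N$ polynomially so that $N\ge4096$ and $T=4800DL\le N$. Choose $C$ so that $\tau\ge T$. All nodes form one team. Put $X=N^8$. We maintain a nonempty set $R$, initially $\mathcal V$, whose members know that they belong to it. Each iteration has two parts.

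*Test.* With $R$ as the roots, run Collect on stores $Xv_u$, and then on stores $X$. Let $S_r$ and $W_r$ be the totals at root $r$, including its own $Xv_r$ and $X$. Flood the largest and the smallest of the numbers $q_r=\lfloor4N^2S_r/W_r\rfloor$ for $D$ rounds.

Let $\bar v$ be the true average. By Proposition 6, the undelivered amounts $e_1,e_2$ in the two runs lie in $[0,N^4/2)$. Hence

$$\left|\frac{\sum_rS_r}{\sum_rW_r}-\bar v\right|=\frac{|e_2\bar v-e_1|}{\sum_rW_r}\le\frac{N^5}{2X}\le\frac1{4N^2}.$$

If all $q_r$ equal $q$, then $\sum_rS_r/\sum_rW_r$ lies between $q/(4N^2)$ and $(q+1)/(4N^2)$. Every node then knows an interval of length $3/(4N^2)$ that contains $\bar v$. It contains only one fraction with denominator at most $N$, and the nodes output that fraction.

*Halving.* Otherwise, let $R_1$ be the roots with the largest $q_r$, and let $R_2=R\setminus R_1$. Both sets are nonempty. With $R_2$ as the roots, run Collect on stores equal to $X$ on $R_1$ and 0 elsewhere. Let $R'$ be the set of nodes of $R_2$ that receive at least $X-N^4$ units. One flood tells all nodes whether $R'$ is empty.

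- If it is not, then $|R'|(X-N^4)\le|R_1|X$. Since $|R'|N^4<X$, this forces $|R'|\le|R_1|$. Also $|R'|\le|R_2|$. Replace $R$ by $R'$.
- If it is, then $|R_1|X-N^4/2<|R_2|(X-N^4)$, so $|R_1|<|R_2|$. Replace $R$ by $R_1$.

In both cases $R$ stays nonempty and shrinks to at most half its size. The test succeeds when $|R|=1$. So there are at most $L+1$ iterations, each of $O(DL^2)$ rounds. ∎

### D. Hardening Flow over random groups

We return to the radio model of [1]. Links of a graph $G$ fail permanently between rounds. In each round, every node independently becomes a leader with probability $p_g$. Let $p_s$ be a lower bound, over all nodes, on the probability that no other node within two hops in $G$ is a leader. When a leader is undisturbed in this sense, all its current neighbors join its group. As in [1], joining is a two-way exchange: the member hears the call and the leader hears the acknowledgement.

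***Corollary 10:*** Let identifiers and inputs be as in Section III, and let the surviving graph $\acute G$ have diameter at most $D$. Suppose the nodes share an integer $W\ge5\ln n/(p_gp_s)$. Then, with probability $1-O(1/n)$, all nodes output the exact aggregates of Theorem 2 within $O(WD\log^2n)$ rounds.

*Proof:* Simulate one round of HF by a block of $W$ rounds. During the block, each node puts its HF message into every call and acknowledgement that it sends. A link counts as present if one of its ends joined the other's group during the block. This relation is symmetric.

A given node leads no undisturbed group in a given block with probability at most $(1-p_gp_s)^W\le n^{-5}$. Take a union bound over the $n$ nodes and the first $O(D\log^2n)$ blocks. With probability $1-O(1/n)$, every simulated graph in this period contains $\acute G$. Theorem 2 then applies. ∎

With $W=\Theta(\log n/(p_gp_s))$, the time is $O(D\log^3n/(p_gp_s))$.

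## VI. PRACTICAL CONSIDERATIONS

A node keeps a constant number of integers, together with one level and one identifier for each live link. All arithmetic is exact. A node that has output the count knows $n$, and may switch off $n$ rounds after its last output. If every round is connected, all nodes have the results by then.

Exact conservation needs both ends of a link to agree on whether it worked in a given round. Our results do not cover one-way message loss or node crashes, and known lower bounds show that those settings are different. Exact counting with $O(\log n)$-bit messages needs $\Omega(n/\log n)$ rounds in directed networks of diameter 2 [21]. Tolerating crashes can raise the communication cost of the sum exponentially [22].

The constants were chosen to keep the proofs short, and they are large. We have not simulated HF and make no claim about its speed on small networks.

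## VII. CONCLUSION

In a synchronous network with reliable nodes and symmetric links, any number of link failures costs only a factor $O(\log^2n)$ in time over a tree chosen with hindsight. The algorithm is deterministic, needs no knowledge of the size or the diameter, and certifies its answer. It remains open whether any logarithmic factor is necessary, and whether the same running time is possible with a nearly linear number of transmissions.
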